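# Nonconvex Sparse Spectral Clustering by Semidefinite Rounding and Its Approximation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Spectral Clustering (SSC) embeds $n$ data points by minimizing $\langle L,UU^\top\rangle$ plus $\beta$ times a sparsity penalty on $UU^\top$, subject to $U^\top U=I$. Existing methods either solve a convex relaxation of unknown quality or seek a stationary point. We give a polynomial time algorithm with a global guarantee. For every affinity matrix, every number of clusters $k$ and every $\ell_q$ penalty with $0\le q\le1$, its objective value is within a factor $O(\sqrt{\log(2+\min\{n,1/\beta\})})$ of the optimum. This includes the original $\ell_0$ model. The output $UU^\top$ is block diagonal with exactly $k$ nonzero blocks. The same factor bounds the gap of the known convex relaxation. We also show that this gap can be $\exp(\Omega(\sqrt{\log\log n}))$, and that the customary rounding by leading eigenvectors can lose a factor $\Omega(n/k)$.

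## Introduction

Spectral Clustering (SC) groups data by means of a similarity graph (Ng, Jordan, and Weiss 2002). Let $W\in\mathbb R^{n\times n}$ be a symmetric nonnegative affinity matrix with degrees $d_i=\sum_jw_{ij}>0$. Let $D=\mathrm{diag}(d_i)$ and $L=I-D^{-1/2}WD^{-1/2}$, so that $0\preceq L\preceq2I$. To form $k\le n$ clusters, SC solves

$$\min_{U\in\mathbb R^{n\times k}}\ \langle L,UU^\top\rangle,\quad\text{s.t. } U^\top U=I,\tag{1}$$

and clusters the normalized rows of $U$.

When the graph has $k$ components, the optimal $UU^\top$ is block diagonal. Lu, Yan, and Lin (2016) introduced Sparse Spectral Clustering (SSC) to promote this structure on other graphs. We consider the family

$$\min_{U^\top U=I}F_q(UU^\top),\qquad F_q(P)=\langle L,P\rangle+\beta g_q(P),\qquad g_q(P)=\sum_{i,j}|P_{ij}|^q,\tag{2}$$

where $\beta>0$, $0\le q\le1$ and $0^0=0$. The original model has $g_0=\|\cdot\|_0$. Its usual surrogate has $g_1=\|\cdot\|_1$. Lu, Yan, and Lin solve the convex problem

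$$\min_{P\in\mathcal F}F_1(P),\qquad\mathcal F=\{P:0\preceq P\preceq I,\ \mathrm{Tr}P=k\},\tag{3}$$

and take the $k$ leading eigenvectors of the solution.

Lu, Feng, Lin, and Yan (2018) point out that nothing relates these eigenvectors to the optimum of (2). They therefore apply the Alternating Direction Method of Multipliers (ADMM) to a smoothed nonconvex model, and prove that its limit points are stationary. This leaves open the two questions behind their work. How loose is (3)? And how close to the global optimum of (2) can an efficient algorithm get? Any $k$ coordinate vectors achieve the ratio $1+1/\beta$, but this says little, since $\beta$ must be small for large clusters to be competitive.

In this work we achieve the ratio

$$O\Big(\sqrt{\log(2+\min\{n,1/\beta\})}\Big)\tag{4}$$

for all $q\in[0,1]$. We assume no eigengap, no planted model and no bound on the degrees. The output consists of exactly $k$ nonnegative vectors with disjoint supports. Hence every sparse projection can be replaced by a block diagonal one at the price (4). The same bound holds for the gap of (3), and we prove that it cannot be replaced there by a constant.

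Throughout, $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the entrywise product. A matrix is *doubly nonnegative* if it is positive semi-definite and has nonnegative entries. Running times refer to real arithmetic, with semidefinite programming, eigendecomposition and Gaussian sampling as primitives.

## The Proposed Rounding Algorithm

We first need a relaxation that also applies when $q<1$. Put

$$\ell_0=\Big\lfloor-\tfrac12\log_2\big(2\textstyle\sum_id_i\big)\Big\rfloor,\qquad\ell_1=\big\lceil-\tfrac12\log_2\min_id_i\big\rceil .$$

For each integer *level* $\ell\in[\ell_0-n,\ell_1]$, define vectors $p^\ell,b^\ell$ by $p^\ell_i=2^\ell\sqrt{d_i}$ and $b_i^\ell=(p_i^\ell)^{q-1}$. A matrix variable $X^\ell$ represents the rows $i$ of $U$ whose length is about $p_i^\ell$. We solve the semidefinite program

$$\min\ \langle L,X\rangle+\beta\Gamma,\qquad X=\sum_\ell X^\ell,\qquad\Gamma=\sum_\ell(b^\ell)^\top X^\ell b^\ell,\tag{5}$$

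subject to the following conditions.

- **A1.** Each $X^\ell$ is doubly nonnegative.
- **A2.** $X\preceq I$ and $\mathrm{Tr}X\ge k-\frac12$.
- **A3** (only if $q<1$). $X^\ell_{ii}\le4(p_i^\ell)^2$ for all $i,\ell$, and $\sum_{\ell,j}p_i^\ell p_j^\ell X^\ell_{ij}\le4X_{ii}$ for all $i$.

To round a solution, write $X^\ell_{ij}=\langle v_i^\ell,v_j^\ell\rangle$. Set $v_i=\bigoplus_\ell v_i^\ell$, $h_i=\|v_i\|$ and $u_i=v_i/h_i$. Points with $h_i=0$ are ignored, and all output vectors vanish on them. The *mass* of a set $S$ of points is $\sum_{i\in S}h_i^2$.

Fix $\eta=10^{-6}$ and $\delta=\eta/1000$. A point $i$ is *heavy* if $\{j:\|u_j-u_i\|\le\delta\}$ has mass greater than $\eta$. Link two heavy points when $\|u_i-u_j\|\le8\delta$. Call the resulting components $K_1,\dots,K_t$ *groups*.

For a unit vector $u$, let $\rho_c(u)=\min_{i\in K_c}\|u-u_i\|/\delta$. With $[x]=\min\{1,\max\{0,x\}\}$, define the cutoffs

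$$\chi_c=[2-\rho_c],\qquad\tilde\chi_c=[4-\rho_c],\qquad\chi_0=\big[\min\nolimits_c\rho_c-2\big],$$

where $\chi_0=1$ if $t=0$. At point $i$ they are evaluated at $u_i$. We use the following objects.

- The region of group $c$ is $B_c=\{i:\rho_c(u_i)<4\}$.
- Its *core* is $\chi_ch\in\mathbb R^n$, which satisfies $\|\chi_ch\|^2>\eta$.
- The vectors $y^{c,1},y^{c,2},\ldots\in\mathbb R^n$ are the coordinates of $\tilde\chi_cv$ in an eigenbasis of $\sum_i\tilde\chi_c(u_i)^2v_iv_i^\top$, in order of decreasing norm. They are orthogonal. We put $\gamma_c=\sum_{j\ge2}\|y^{c,j}\|^2$.
- The outside mass is $M=\|\chi_0h\|^2$.

> **Algorithm 1** Solve (2) by semidefinite rounding
>
> 1. Solve (5) and form the groups. Put $r=k-t$.
> 2. If $r\le0$, take any $k$ cores.
> 3. If $r>0$ and $M\ge r/4$, take all cores and $r$ further vectors from Lemma 6.
> 4. If $r>0$ and $M<r/4$, select exactly $r$ groups, including group $c$ with probability $r\gamma_c/\sum_{c'}\gamma_{c'}$. For each selected group, draw $j\ge2$ with probability $\|y^{c,j}\|^2/\gamma_c$. Find a unit vector $z\in\mathrm{span}(y^{c,1},y^{c,j})$ whose positive and negative parts satisfy $\|z_\pm\|^2\ge\frac13$, and take $z_+$ and $z_-$. Take the cores of the other groups.
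> 5. Normalize these $k$ vectors and return them as the columns of $U$.

## Main Result: The Approximation Analysis

An *embedding* is a family $v=(v_1,\dots,v_n)$ of vectors or scalars. If $X$ is its Gram matrix, its *energy* is

$$\mathcal E(v)=\langle L,X\rangle=\frac12\sum_{i,j}w_{ij}\Big\|\frac{v_i}{\sqrt{d_i}}-\frac{v_j}{\sqrt{d_j}}\Big\|^2.\tag{6}$$

The energy is additive over coordinates.

**Lemma 1.** *(a) If $\Psi$ is positively homogeneous and $\Lambda$-Lipschitz, then $\mathcal E(\Psi(v))\le\Lambda^2\mathcal E(v)$.*

*(b) If $\phi$ is a $\Lambda$-Lipschitz map from a unit sphere to a unit ball, then $\Psi(y)=\|y\|\phi(y/\|y\|)$ is $\sqrt{1+\Lambda^2}$-Lipschitz.*

*Proof.* Part (a) follows from (6). For (b), let $u,u'$ be unit vectors and $0\le a\le a'$. Then

$$\|a\phi(u)-a'\phi(u')\|\le(a'-a)+\Lambda\sqrt{aa'}\,\|u-u'\|.$$

Now use Cauchy–Schwarz and the identity

$$\|au-a'u'\|^2=(a-a')^2+aa'\|u-u'\|^2.\tag{7}$$

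∎

**Lemma 2.** *For every $P\in\mathcal F$, problem (5) has a feasible point with $\langle L,X\rangle\le7\langle L,P\rangle$ and $\Gamma\le4g_q(P)$.*

*Proof.* In this proof write $P_{ij}=h_ih_j\langle u_i,u_j\rangle$ with unit $u_i$, ignoring zero rows. Let $\kappa_i=\log_2(h_i/\sqrt{d_i})$, so $\kappa_i\le\ell_1$. By the pigeonhole principle, some integer $\ell^*\in[\ell_0-n,\ell_0]$ has no $\kappa_i$ in $(\ell^*-1,\ell^*)$.

Let $\psi_\ell(\kappa)=\cos(\frac\pi2(\kappa-\ell))$ if $|\kappa-\ell|\le1$, and $0$ otherwise. Then $\psi=(\psi_\ell)_{\ell\in\mathbb Z}$ is a unit vector moving at speed $\pi/2$. Set

$$X^\ell_{ij}=\psi_\ell(\kappa_i)\psi_\ell(\kappa_j)\frac{P_{ij}^2}{h_ih_j}\quad(\ell\ge\ell^*),\qquad X^\ell=0\quad(\ell<\ell^*).$$

The Schur product theorem gives A1. We have $X=P\circ N$ for some $N\succeq0$ with $N_{ii}\le1$, so $(I-P)\circ N\succeq0$ gives $X\preceq I$. If $\kappa_i\ge\ell^*$ then $X_{ii}=P_{ii}$, and otherwise row $i$ vanishes. The lost trace is at most $4^{\ell_0}\sum_id_i\le\frac12$. This proves A2.

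Whenever $\psi_\ell(\kappa_i)\ne0$, we have $h_i/2\le p_i^\ell\le2h_i$. Together with $\sum_\ell\psi_\ell(\kappa_i)\psi_\ell(\kappa_j)\le1$ and $\sum_jP_{ij}^2\le P_{ii}$, this gives A3. Since $|P_{ij}|\le h_ih_j$, it also gives

$$\Gamma\le4\sum_{i,j}P_{ij}^2(h_ih_j)^{q-2}\le4g_q(P).$$

For the energy, consider $\Psi(au)=a\,\psi(\log_2a)\otimes u\otimes u$. By (7) and $aa'\ln^2(a/a')\le(a-a')^2$,

$$\|\Psi(au)-\Psi(a'u')\|^2\le(a-a')^2+aa'\Big(\frac{\pi^2}4\log_2^2\frac a{a'}+2\|u-u'\|^2\Big)\le7\|au-a'u'\|^2.$$

Apply this to the vectors $h_iu_i/\sqrt{d_i}$ in (6). Discarding the levels below $\ell^*$ only lowers the energy. ∎

From now on we fix a feasible point of (5) and write $E=\langle L,X\rangle$.

**Lemma 3.** *Under A1–A3, the groups have the following properties.*

*(a) The sets $B_c$ are disjoint, $\eta/2\le\|y^{c,1}\|^2\le1$, and $\gamma_c\le\frac14$.*

*(b) $\sum_c\mathcal E(\chi_ch)+\sum_c\mathcal E(\tilde\chi_cv)+\mathcal E(\chi_0v)\le CE$.*

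*(c) There are levels $\lambda_c$ such that the numbers $a_c=\sum_{i\in B_c}b_i^{\lambda_c}h_i$ satisfy $\sum_ca_c^2\le4\Gamma$. Moreover, every $f\ge0$ supported in $B_c$ satisfies $\sum_if_i^q\le Ca_c+\langle b^{\lambda_c},f\rangle$.*

*Proof.* (a) Distinct groups are more than $8\delta$ apart, so the sets $\{\rho_c<4\}$ are disjoint. Let $z$ be the direction of a point of $K_c$. By A2, $\sum_ih_i^2\langle u_i,z\rangle^2\le1$. Points within distance $\frac1{10}$ of $z$ have $\langle u_i,z\rangle^2\ge0.99$, so their mass is less than $2$.

Suppose that $K_c$ contains a point farther than $\frac1{20}$ from $z$. Follow a path of links to it. For each integer $0\le j<3/\eta$, some point of the path has distance in $[11j\delta,(11j+8)\delta]$ from $z$. The $\delta$-balls around these heavy points are disjoint, lie within $\frac1{10}$ of $z$, and have total mass above $3$. This is a contradiction.

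Hence $B_c$ lies within $\frac1{10}$ of $z$. The coordinate of $\tilde\chi_cv$ along $z$ thus carries at least $99\%$ of its mass, which lies between $\eta$ and $2$. This and A2 give (a).

(b) The maps $u\mapsto(\chi_c(u))_{c\ge1}$, $u\mapsto(\tilde\chi_c(u)u)_{c\ge1}$ and $u\mapsto\chi_0(u)u$ have at most one nonzero block at each $u$. So they are $O(1/\delta)$-Lipschitz maps into a unit ball, and Lemma 1 applies.

(c) Choose $\lambda=\lambda_c$ so that $z$ has squared norm at least $\frac12$ on the levels $\le\lambda$ and also on the levels $\ge\lambda$. Let $\Pi$ project onto either range of levels. For $i,j\in B_c$ we have $\langle\Pi u_i,\Pi u_j\rangle\ge\frac12-\frac15$. Therefore

$$\sum_{\ell\le\lambda}X_{ij}^\ell\ge\frac{h_ih_j}4,\qquad\sum_{\ell\ge\lambda}X_{ij}^\ell\ge\frac{h_ih_j}4.\tag{8}$$

As $b^\ell$ is nonincreasing in $\ell$, the pairs in $B_c\times B_c$ contribute at least $a_c^2/4$ to $\Gamma$.

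The last claim is trivial for $q=1$. Let $q<1$, $p=p^\lambda$ and $i\in B_c$. By (8) and A3, $h_i^2/4\le\frac{16}3p_i^2$, so $h_i\le5p_i$. Using (8) and A3 again,

$$4h_i^2\ge\frac{p_ih_i}4\sum_{j\in B_c}p_jh_j\ge\frac\eta{20}p_ih_i .$$

Thus $p_i\le Ch_i$. Now sum the inequality $f_i^q\le p_i^{q-1}(p_i+f_i)$ over $B_c$. ∎

Away from the groups we need two more tools.

**Lemma 4.** *Let $(h_iu_i)$ be any embedding, with $h_i\ge0$ and unit $u_i$. Let $f\ge0$ be a random unit vector such that $Q=\mu\,\mathbb Eff^\top$ has $Q_{ii}\le h_i^2$, where $\mu>0$. For $\sigma>0$ put $G_{ij}=e^{-\sigma^2(1-\langle u_i,u_j\rangle)}$. Given $f$, one can sample a unit vector $f'\ge0$ with $\mathbb E[f'f'^\top\mid f]=ff^\top\circ G$. Moreover,*

$$\langle L,Q\circ G\rangle\le\langle L,Q\rangle+\sigma^2\mathcal E(hu).$$

*Proof.* Draw $i$ with probability $f_i^2$, and then draw $\xi\sim N(2\sigma u_i,I)$. Put $\phi_j=e^{\sigma\langle\xi,u_j\rangle-\sigma^2}$ and $f'=f\circ\phi/\|f\circ\phi\|$. The density of $\xi$ with respect to the standard Gaussian is $\|f\circ\phi\|^2$. Under the standard Gaussian, $\phi_i\phi_j$ has mean $G_{ij}$. This proves the first claim. The energy increases by

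$$\sum_{i\ne j}|L_{ij}|Q_{ij}(1-G_{ij})\le\sigma^2\sum_{i\ne j}|L_{ij}|h_ih_j(1-\langle u_i,u_j\rangle)=\sigma^2\big(\mathcal E(hu)-\mathcal E(h)\big).$$

∎

**Lemma 5.** *Let $Y\ne0$ be doubly nonnegative, and let $s=\|Y\|_1/\mathrm{Tr}Y$. Let $\mathcal B$ be a set of at most three vectors that are positive on $\{i:Y_{ii}>0\}$. In polynomial time one can compute $\mu\ge\frac12\mathrm{Tr}Y$ and sample a unit vector $f\ge0$ such that $Q=\mu\,\mathbb Eff^\top$ satisfies*

$$Q_{ii}\le Y_{ii},\qquad\langle L,Q\rangle\le C\sqrt{\log(32s)}\,\langle L,Y\rangle,\qquad b^\top Qb\le C\,b^\top Yb\quad(b\in\mathcal B).$$

Lemma 5 is proved in the supplementary material. It is the only step that loses more than a constant. A heat kernel first produces nonnegative vectors, losing a factor $O(1+\tau^{-1}\log s)$ in energy and $O(e^\tau)$ in sparsity. Lemma 4 then removes the factor $e^\tau$ and adds $O(\tau)$ times the original energy. The two energy losses add, and $\tau\approx\sqrt{\log s}$ balances them.

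Define

$$T=\min\Big\{\sqrt{\log(2+n)}\,E,\ \ \sqrt{\log(2+1/\beta)}\,E+\beta\Gamma\Big\}.$$

**Lemma 6.** *Assume A1–A3 and $1\le r\le4M$. In polynomial time, with probability at least $\frac12$, one can find $r$ nonnegative unit vectors $f$ with disjoint supports in $\{\chi_0>0\}$ such that $\sum\mathcal E(f)\le CT$ and $\sum g_q(ff^\top)\le C\Gamma$.*

*Proof.* Let $\bar h=\chi_0h$, and let $Y^\ell$ be the Gram matrix of $\chi_0v^\ell$. Apply Lemma 5 to each nonzero $Y^\ell$ with $\mathcal B=\{\bar h,b^\ell,p^\ell\}$. This gives $s_\ell,\mu_\ell,Q^\ell$. Put $Q=\sum_\ell Q^\ell$ and $\mu=\sum_\ell\mu_\ell\ge M/2$. Then $Q_{ii}\le\bar h_i^2$.

*The energy of $Q$.* First note that $\|X\|_1\le16\Gamma$. This is clear for $q=1$. For $q<1$, use $1\le x/8+8x^{q-1}$ with $x=p_i^\ell p_j^\ell$. By A3,

$$\|X\|_1\le\tfrac12\mathrm{Tr}X+8\Gamma\le\tfrac12\|X\|_1+8\Gamma.$$

Next, $s_\ell\le n$, and

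$$\sqrt{\log(32s_\ell)}\le\sqrt{\log(32+32/\beta)}+\beta s_\ell,\qquad s_\ell\langle L,Y^\ell\rangle\le2\|Y^\ell\|_1.$$

Lemma 3(b) gives $\sum_\ell\langle L,Y^\ell\rangle\le CE$. Hence $\langle L,Q\rangle\le CT$.

*One sample.* Draw $\ell$ with probability $\mu_\ell/\mu$, and draw a vector from the distribution for that level. Apply Lemma 4 with the embedding $\chi_0v$, and call the result $f$. This replaces each $Q^\ell$ by the entrywise smaller matrix $Q^\ell\circ G$.

By A2 we have $\sum_\ell Y^\ell\preceq I$, so $\bar h^\top Q\bar h\le CM$. No point with $\chi_0>0$ is heavy. Separating the pairs with $\|u_i-u_j\|\le\delta$ from the others, we get

$$\bar h^\top(Q\circ G)\bar h\le\eta M+Ce^{-\sigma^2\delta^2/2}M\le2\eta M$$

for a large absolute constant $\sigma$. Consequently,

$$\mathbb Ef_i^2\le\frac{2\bar h_i^2}M,\quad\mathbb E\langle\bar h,f\rangle^2\le4\eta,\quad\mathbb E\,\mathcal E(f)\le\frac{CT}M,\quad\mathbb E\langle b^\ell,f\rangle^2\le\frac{C\Gamma}M.\tag{9}$$

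If $q<1$, then A3 and $2\chi_0(u_i)\chi_0(u_j)\le\chi_0(u_i)^2+\chi_0(u_j)^2$ give $\sum_\ell(p^\ell)^\top Y^\ell p^\ell\le4M$. So $\mathbb E\langle p^\ell,f\rangle^2\le C$. Fix an absolute $C_1\ge1$ with $\Pr(\langle p^\ell,f\rangle>C_1)\le\frac1{20}$.

*Disjoint supports.* Take $2r\le8M$ independent samples $(\ell_a,f^a)$, and set

$$\hat f^a_i=\Big(f_i^a-\max_{a'\ne a}f_i^{a'}\Big)_+ .$$

These vectors have disjoint supports. The map applied at each $i$ is positively homogeneous. It is $\sqrt8$-Lipschitz, since each coordinate is $2$-Lipschitz and at most one is nonzero. Thus $\sum_a\mathcal E(\hat f^a)\le8\sum_a\mathcal E(f^a)$.

By (9), $\mathbb E\max_{a'\ne a}f_i^{a'}\le(2r\,\mathbb Ef_i^2)^{1/2}\le4\bar h_i$. Independence and $(x-y)_+^2\ge x^2-2xy$ give

$$\mathbb E\big(1-\|\hat f^a\|^2\big)\le8\,\mathbb E\langle\bar h,f\rangle\le16\sqrt\eta<\tfrac1{40}.$$

Call $a$ *good* if $\|\hat f^a\|^2\ge\frac12$ and, when $q<1$, also $\langle p^{\ell_a},f^a\rangle\le C_1$. Each index is good with probability at least $\frac9{10}$. By Markov's inequality, with probability at least $\frac12$ there are $r$ good indices and

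$$\sum_a\mathcal E(f^a)\le CT,\qquad\sum_a\langle b^{\ell_a},f^a\rangle^2\le C\Gamma.$$

*The penalty.* Recall that $g_q(ff^\top)=(\sum_if_i^q)^2$. For $q=1$, normalize $r$ good vectors $\hat f^a$ and we are done.

For $q<1$, first replace each of them by $\tilde f=(\hat f^a-p^{\ell_a}/(8C_1))_+$. Since $p^{\ell_a}_i/\sqrt{d_i}$ is constant, (6) shows that the energy does not increase. Also $\|\tilde f\|^2\ge\frac12-\frac14$. On the support of $\tilde f$ we have $f_i^a>p_i^{\ell_a}/(8C_1)$, so $\sum_i\tilde f_i^q\le8C_1\langle b^{\ell_a},f^a\rangle$. Normalizing costs only a constant factor. ∎

**Theorem 1.** *Assume A1–A3. With probability at least $\frac12$, the rounding in Algorithm 1 returns $k$ nonnegative unit columns with disjoint supports such that*

$$\langle L,UU^\top\rangle\le CT,\qquad g_q(UU^\top)\le C\Gamma.$$

*Proof.* Both quantities are additive over columns with disjoint supports. By Lemma 3, the normalized cores have total energy at most $CE\le CT$ and total penalty at most $C\Gamma$. This settles step 2. The cores vanish on $\{\chi_0>0\}$, so Lemma 6 settles step 3.

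Consider step 4. Every point has $\chi_0=1$ or some $\tilde\chi_c=1$. Hence

$$k-\tfrac12\le\mathrm{Tr}X\le M+t+\sum_c\gamma_c.$$

Since $r\ge1$ and $M<r/4$, we get $\sum_c\gamma_c\ge r/4$. The inclusion probabilities are therefore at most $4\gamma_c\le1$, and they sum to $r$. To realize them, lay out consecutive intervals of these lengths and select those hit by a random translate of $\mathbb Z$.

For a selected group, let $x$ and $y$ be the normalizations of $y^{c,1}$ and $y^{c,j}$. Put $z=x\cos\vartheta+y\sin\vartheta$. The difference $\|z_+\|^2-\|z_-\|^2$ changes sign under $\vartheta\mapsto\vartheta+\pi$ and is Lipschitz in $\vartheta$. So a grid of constant size contains a suitable angle. With $b=b^{\lambda_c}$, Lemma 1 and Cauchy–Schwarz give

$$\mathcal E(z_\pm)\le\mathcal E(x)+\mathcal E(y),\qquad\langle b,z_\pm\rangle^2\le\langle b,|x|\rangle^2+\langle b,|y|\rangle^2.$$

The pair $(c,j)$ is chosen with probability at most $4\|y^{c,j}\|^2$, which cancels the normalization of $y$. Also $\|y^{c,1}\|^2\ge\eta/2$. The expected energy of the new columns is thus at most

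$$C\sum_{c,j}\mathcal E(y^{c,j})=C\sum_c\mathcal E(\tilde\chi_cv)\le CE.$$

Minkowski's inequality gives $\sum_j\langle b,|y^{c,j}|\rangle^2\le a_c^2$. By Lemma 3(c), their expected penalty is at most $C\sum_ca_c^2\le C\Gamma$. There are $t+r=k$ columns in all, and Markov's inequality finishes the proof. ∎

**Theorem 2.** *For every $W$, $k$, $\beta>0$ and $q\in[0,1]$, Algorithm 1 runs in time polynomial in $n$ and $\log(\max_id_i/\min_id_i)$. With probability at least $\frac12$, its output satisfies $U^\top U=I$ and*

$$F_q(UU^\top)\le C\sqrt{\log(2+\min\{n,1/\beta\})}\ \inf_{P\in\mathcal F}F_q(P).$$

*In particular, (4) bounds both its approximation ratio for (2) and the gap between (3) and the $\ell_1$ model.*

*Proof.* By Lemma 2, the solution of (5) has $E+\beta\Gamma\le7\inf_{\mathcal F}F_q$. Apply Theorem 1, and note that $\mathcal F$ contains every projection of rank $k$. The number of levels is $O(n+\log(\max_id_i/\min_id_i))$, and each step is polynomial. ∎

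It suffices to solve (5) within a constant factor. Repeating the rounding and keeping the best output makes the failure probability exponentially small.

We now compare with earlier work. Later solvers for nonconvex SSC, such as that of Wang et al. (2022), remove the smoothing but still guarantee stationarity. To our knowledge, no nontrivial approximation ratio was known for (2).

The closest result concerns $k=q=1$ on regular graphs, where (3) is essentially the spectral profile relaxation of Raghavendra, Steurer, and Tetali (2010). Suppose that some unit vector $f$ has energy $\varepsilon$ and $\|f\|_1^2\le s$. Their Gaussian rounding finds one with $\|f\|_1^2=O(s)$ and energy $O(\varepsilon\log(2n/s))$. Theorem 1 with $\beta=\varepsilon/s$ gives energy $O(\varepsilon\sqrt{\log n})$, which improves on this special case when $s=n^{1-\Omega(1)}$.

Several of our tools come from that literature:

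- Lemma 4 is a form of their Gaussian rounding.
- Extracting sparse vectors from the trace of a random walk is due to Arora, Barak, and Steurer (2010). O'Donnell and Witmer (2012) gave the heat kernel form.
- Angular cutoffs come from Lee, Oveis Gharan, and Trevisan (2014). Assigning each point to its largest sample appears in Louis et al. (2012).
- Li (2026) obtains exactly $k$ sparse cuts by bounding the tails of local Gram matrices and splitting some sets in two. Step 4 is a randomized relative of that argument.

These works do not control an entrywise penalty on a projection of rank $k$.

## Examples

We give two families of instances, both with $q=1$.

### Leading eigenvectors and stationary points on a cycle

**Proposition 1.** *Let $W$ be the adjacency matrix of a cycle of even length $n\ge4$. Let $k\le n/2$ be odd and let $\beta=\frac14$. Then (2) and (3) both have value $k$. However, (3) has a solution whose $k$ leading eigenvectors give an objective value of at least $n/4$.*

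*Proof.* Let $e_i=(-1)^i$ and $Z=\frac14ee^\top+\frac12W$. All entries of $Z$ are $\pm\frac14$, and $L+Z\succeq I$. So $F_1(P)\ge\langle L+Z,P\rangle\ge k$ on $\mathcal F$. The normalized indicators of $k$ disjoint edges attain this value. So does $P^*=\frac kn(2I-L)$, which has energy $k/2$ and $\|P^*\|_1=2k$.

The $k$ leading eigenvectors of $P^*$ give the solution $P_0$ of (1), which is unique for odd $k$. Its range contains $\mathbf 1$, so $\|P_0\|_1\ge\mathbf 1^\top P_0\mathbf 1=n$. ∎

The matrix $P_0$ is circulant. It therefore commutes with $L+\nabla g(P_0)$ for any entrywise smoothing $g$ of the penalty, and so it is stationary for the smoothed model. Thus stationarity alone also permits a loss of $n/(4k)$ in (2).

### The gap of the convex relaxation on the short code

**Theorem 3.** *For every fixed $k$, there are arbitrarily large regular graphs and values of $\beta$ for which the optimum of (2) with $q=1$ exceeds that of (3) by a factor $\exp(\Omega(\sqrt{\log\log n}))$.*

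*Proof.* We use the short code graph of Barak et al. (2012) and follow their hypercontractivity argument. Let $a$ be a large integer, $m=2^a$ and $K=2^m$. The vertices are the polynomials $\pi:\mathbb F_2^m\to\mathbb F_2$ of degree at most $a$. Two are adjacent if they differ by the indicator of an affine subspace of codimension $a$. Since $\log_2n\le(m+1)^a$, we have $m\ge\exp(\Omega(\sqrt{\log\log n}))$.

The eigenvectors of $L$ are the characters $(-1)^{\sum_{x\in S}\pi(x)}$ with $S\subseteq\mathbb F_2^m$. The eigenvalue is twice the probability that a random affine subspace of codimension $a$ meets $S$ in an odd number of points. Two sets give the same character exactly when their indicators differ by a polynomial of degree at most $m-a-1$. The *weight* of a character is the least size of a set that gives it.

Bhattacharyya et al. (2010, Theorem 1) prove the following for an absolute $\epsilon_1>0$. If a Boolean function has relative distance $\Delta$ from the polynomials of degree at most $j$, then its sum over a random $(j+1)$-dimensional affine subspace is odd with probability at least $\min\{2^j\Delta,\epsilon_1\}$. Taking $j=m-a-1$, every character of weight above $m/20$ has eigenvalue at least $c_0=2\min\{\frac1{40},\epsilon_1\}$.

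Let $f$ be a unit vector with $\|f\|_1^2\le nK^{-1/4}$. Let $y$ be its projection onto the characters of weight at most $m/20$. The values $\pi(x)$ are $(2m-1)$-wise independent, because the dual code has distance $2m$. Bonami's inequality states that $\mathbb Ey^4\le9^j(\mathbb Ey^2)^2$ for polynomials of degree $j$ in independent signs, and so it applies to $y$. Hence

$$\|y\|^2\le\|y\|_4\|f\|_{4/3}\le3^{m/40}n^{-1/4}\|y\|\,\|f\|_1^{1/2}.$$

Thus $\|y\|^2\le3^{m/20}2^{-m/8}\le\frac12$, and $f^\top Lf\ge c_0/2$.

Take $\beta=kK^{1/4}/n$, and let $P$ be a projection of rank $k$. If $\|P\|_1>nK^{-1/4}$, then $F_1(P)\ge k$. Otherwise, each unit vector $f$ in its range has $ff^\top\preceq P$, so $\|f\|_1^2\le\|P\|_1\le nK^{-1/4}$. In both cases $F_1(P)\ge c_0k/2$.

On the other hand, the $K$ characters of weight one have eigenvalue $2/m$. Let $\bar P\in\mathcal F$ be $k/K$ times the projection onto them. Then $\|\bar P\|_1\le n\|\bar P\|_F=nk/\sqrt K$. So $F_1(\bar P)\le2k/m+k^2K^{-1/4}\le3k/m$, and the ratio is $\Omega(m)$. ∎

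## Conclusion and Future Work

Nonconvex SSC, including its $\ell_0$ form, can be approximated within the factor (4) on every graph, and a block diagonal projection achieves this. The convex relaxation loses no more than (4), while rounding it by leading eigenvectors can lose a factor linear in $n/k$.

Some questions remain. The exact order of the gap lies between $\exp(\Omega(\sqrt{\log\log n}))$ and $O(\sqrt{\log n})$, and we have not determined it. Our constants are large and were chosen to keep the proofs short. Finally, the guarantee concerns the SSC objective. Like a minimizer of (2), our $U$ may have zero rows, and bounds on clustering error would need assumptions on the data.

# Supplementary Material

## Proof of Lemma 5

When the degrees are unequal, $e^{-tL}$ need not contract the $\ell_1$ norm. We therefore add a diagonal potential and average over its strength.

**Lemma 7.** *Let $A\succeq0$ have order at most $n$ and nonpositive off-diagonal entries. Let $R\succ0$ be diagonal, and let $0\preceq Z\preceq R$ with $Z\ne0$. Put*

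$$a=\frac{\langle A,Z\rangle}{\mathrm{Tr}Z},\qquad\zeta=e^{-a}\,\mathrm{Tr}Z,\qquad K_\theta=A+\theta R^{-1},\qquad H=\sum_\theta\frac\theta2e^{-K_\theta},$$

*where $\theta$ runs over the integer powers of two in $[\zeta/(8n),\,4(\mathrm{Tr}R)^2/\zeta]$. Then*

*(a) $b^\top Hb\le b^\top Rb$ for all $b\ge0$;*

*(b) $\mathrm{Tr}H\ge\zeta/4$;*

*(c) $\langle A,H\rangle\le\mathrm{Tr}H\cdot\log(4\,\mathrm{Tr}R/\zeta)$.*

*Proof.* By the Lie–Trotter formula, the entries of $e^{-K_\theta}$ are nonnegative and nonincreasing in $\theta$. Hence, entrywise,

$$\frac12\int_\theta^{2\theta}e^{-K_x}\,dx\le\frac\theta2e^{-K_\theta}\le\int_{\theta/2}^\theta e^{-K_x}\,dx.\tag{10}$$

**Proof of (a).** We use spectral averaging, a tool from random Schrödinger operators (Combes and Hislop 1994), and include the argument. For $\mathrm{Im}\,z>0$,

$$(K_\theta-z)^{-1}=R^{1/2}(\theta+N)^{-1}R^{1/2},\qquad N=R^{1/2}(A-z)R^{1/2}.$$

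The spectrum of $N$ lies in the open lower half plane. Deforming the segment to the lower semicircle gives $\int_{-x}^x(\theta+N)^{-1}d\theta\to i\pi I$ as $x\to\infty$.

Define the measure $\nu(S)=\int_{\mathbb R}b^\top\mathbf 1_S(K_\theta)b\,d\theta$. Taking imaginary parts above gives

$$\int\mathrm{Im}\frac1{\lambda-z}\,d\nu(\lambda)=\pi\,b^\top Rb.$$

By Stieltjes inversion, $\nu$ is $b^\top Rb$ times Lebesgue measure. Since $K_\theta\succeq0$ for $\theta\ge0$, (10) yields

$$b^\top Hb\le\int_0^\infty b^\top e^{-K_\theta}b\,d\theta\le\int_0^\infty e^{-\lambda}\,d\nu(\lambda)=b^\top Rb.$$

**Proof of (b).** Let $S_\lambda=R^{1/2}(\lambda-A)R^{1/2}$. By Sylvester's law of inertia, the number of eigenvalues of $K_\theta$ below $\lambda$ equals the number of eigenvalues of $S_\lambda$ above $\theta$. The integral of this number over $\theta>0$ is

$$\mathrm{Tr}(S_\lambda)_+\ge\langle S_\lambda,R^{-1/2}ZR^{-1/2}\rangle=(\lambda-a)\,\mathrm{Tr}Z.$$

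Therefore

$$\int_0^\infty\mathrm{Tr}\,e^{-K_\theta}\,d\theta=\int_0^\infty e^{-\lambda}\,\mathrm{Tr}(S_\lambda)_+\,d\lambda\ge\zeta.$$

We have $\mathrm{Tr}\,e^{-K_\theta}\le\sum_ie^{-\theta/R_{ii}}$. So the range $\theta\le\zeta/(4n)$ contributes at most $\zeta/4$. The range $\theta\ge\Theta=4(\mathrm{Tr}R)^2/\zeta$ contributes at most $\sum_iR_{ii}^2/\Theta\le\zeta/4$. The intervals $[\theta,2\theta]$ cover the rest, and (10) gives (b).

**Proof of (c).** The function $\Phi(t)=\sum_\theta\frac\theta2\mathrm{Tr}\,e^{-tA-\theta R^{-1}}$ is a sum of log-convex functions, so it is log-convex. By (10), $\Phi(0)\le\mathrm{Tr}R$. Thus

$$\frac{\langle A,H\rangle}{\mathrm{Tr}H}=-\frac{\Phi'(1)}{\Phi(1)}\le\log\frac{\Phi(0)}{\Phi(1)}\le\log\frac{4\,\mathrm{Tr}R}\zeta.$$

∎

*Proof of Lemma 5.* In this proof write $Y_{ij}=h_ih_j\langle u_i,u_j\rangle$ with unit $u_i$. Put $M=\mathrm{Tr}Y$, $E=\langle L,Y\rangle$ and $\tau=\sqrt{\log(32s)}\ge1$.

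If $E=0$, then by (6) $Y$ agrees with $hh^\top$ on each connected component of the graph. We take $Q$ to consist of these rank one blocks. So assume $E>0$. Restrict all matrices to $\{i:h_i>0\}$, and add $\mathbf 1$ to $\mathcal B$.

**Step 1: a diagonal majorant.** For $b\in\mathcal B$, let $R_b=\mathrm{diag}((Yb)_i/b_i)$. Then

$$x^\top(R_b-Y)x=\frac12\sum_{i,j}Y_{ij}b_ib_j\Big(\frac{x_i}{b_i}-\frac{x_j}{b_j}\Big)^2\ge0.$$

Let $R=4\min_bR_b$, entrywise. Split the coordinates of $x$ into at most four pieces $x^b$, according to which $b$ attains the minimum. Then $x^\top Yx\le4\sum_b(x^b)^\top Yx^b\le x^\top Rx$. Hence

$$Y\preceq R,\qquad b^\top Rb\le4\,b^\top Yb\quad(b\in\mathcal B),\qquad\mathrm{Tr}R\le4sM.$$

**Step 2: one vector on a prescribed set.** Let $S$ satisfy $\sum_{i\in S}h_i^2\ge M/2$. We find $f\ge0$ with

$$\sum_{i\in S}f_i^2\ge\frac12,\qquad\mathcal E(f)\le\frac{20\tau E}M,\qquad\langle b,f\rangle^2\le\frac{160e^\tau\,b^\top Yb}M\quad(b\in\mathcal B).\tag{11}$$

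Let $J$ be diagonal, with entries $1$ on $S$ and $\epsilon=(320se^\tau)^{-1/2}$ elsewhere. Apply Lemma 7 with

$$Z=JYJ,\qquad JRJ\text{ in place of }R,\qquad A=\frac{\tau\,\mathrm{Tr}Z}E\,J^{-1}LJ^{-1}.$$

Here $a=\tau$ and $\mathrm{Tr}Z\ge M/2$. So $\mathrm{Tr}H\ge e^{-\tau}M/8$, and the logarithm in (c) is at most $\tau^2+\tau$. The sum defining $H$ has $O(\log2n)$ terms.

The normalized columns $y$ of the matrices $e^{-K_\theta/2}$ are nonnegative, and $H/\mathrm{Tr}H$ is a convex combination of the matrices $yy^\top$. Put $f=J^{-1}y$. Averaging with these weights, (a) and (c) give

$$\mathbb E\,\mathcal E(f)\le\frac{4\tau E}M,\qquad\mathbb E\langle b,f\rangle^2\le\frac{32e^\tau\,b^\top Yb}M.$$

There are at most five such inequalities. Divide each by its right side and add them. Some column then satisfies all of them up to a factor $5$, and we find it by enumeration. For this column, the bound for $b=\mathbf 1$ gives $\sum_{i\in S}f_i^2\ge1-\epsilon^2\|f\|_1^2\ge\frac12$. This proves (11).

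**Step 3: filling the diagonal.** Start with $Q=0$, and let $S=\{i:Q_{ii}<h_i^2\}$. While $\sum_{i\in S}h_i^2\ge M/2$, take $f$ from (11) and add $\alpha ff^\top$ to $Q$. Here $\alpha>0$ is the least value that removes a point from $S$.

There are at most $n$ rounds. Each raises $\sum_i\min\{Q_{ii},h_i^2\}$ by at least $\alpha/2$, so $\sum\alpha\le2M$. At the end,

$$\sum_i\min\{Q_{ii},h_i^2\}\ge\frac M2,\qquad\langle L,Q\rangle\le40\tau E,\qquad b^\top Qb\le320e^\tau\,b^\top Yb.$$

Write $Q=VV^\top$, where the columns of $V$ are the vectors $\sqrt\alpha f$. Project row $i$ of $V$ onto the ball of radius $h_i$. As a function of the row and the radius, this map is positively homogeneous and $\sqrt2$-Lipschitz. By Lemma 1, the new $Q$ has energy at most $2(40\tau E+\mathcal E(h))\le82\tau E$.

The entries of $Q$ have not increased. Now $Q_{ii}\le h_i^2$ and $\mu=\mathrm{Tr}Q\ge M/2$. Draw a column of $V$ with probability proportional to its squared norm, and normalize it. This gives a unit vector $f\ge0$ with $Q=\mu\,\mathbb Eff^\top$.

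**Step 4: restoring sparsity.** Apply Lemma 4 with $\sigma^2=2\tau$. The matrix $Q\circ G$ has the same diagonal as $Q$ and energy at most $84\tau E$.

If $\langle u_i,u_j\rangle\ge\frac12$, then $Q_{ij}\le h_ih_j\le2Y_{ij}$. Otherwise $G_{ij}\le e^{-\tau}$. Hence, for each $b\in\mathcal B$,

$$b^\top(Q\circ G)b\le2\,b^\top Yb+e^{-\tau}\,b^\top Qb\le322\,b^\top Yb.$$

So $Q\circ G$ has all the required properties. ∎
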